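# Optimal speed scaling for multiclass Markovian queues: when the $c\mu$ rule is exact in congested states

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a link of adjustable speed shared by several classes of jobs, with Poisson arrivals, exponential sizes, linear holding costs and a convex power function. The link must be emptied at minimum expected delay and energy cost. Brun, Ben Cheikh and Prabhu showed that the $c\mu$ rule solves the fluid approximation of this problem, and left open the priority rule of the stochastic problem. We prove that the $c\mu$ rule, with ties broken in favour of larger jobs, is exactly optimal for the stochastic problem in all but finitely many states. The result needs one regularity condition on the power function, which holds for every link of finite capacity and for the power laws $\kappa s^\gamma$, $\gamma>1$. Whenever this condition fails, some two-class system has infinitely many exceptional states. Finitely many exceptions can occur even for power laws. For power laws and unlimited capacity, we also give the optimal speed in closed form, up to an additive error that vanishes as the queue grows.

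## I. INTRODUCTION

A server that can slow down saves energy at the price of longer delays. When several classes of traffic share it, the controller has two decisions to make: how fast to work, and for whom. At a fixed speed the second decision is settled by the $c\mu$ rule, which serves the non-empty class with the largest product of holding cost $c_i$ and service rate $\mu_i$ [5]. The rule remains optimal when the speed follows an exogenous random process [14].

The question addressed here is whether the rule survives when the speed is itself optimized as a function of the state. Brun, Ben Cheikh and Prabhu [4] raised it for the problem of draining a congested link. They showed that an optimal stochastic policy can serve one class at a time, but did not identify this class. Their main theorem states that the $c\mu$ rule is optimal in the associated fluid model, for a power law and with the capacity constraint left aside. They also report that their numerically computed stochastic policies agree with the rule.

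Fluid solutions lead to policies that are asymptotically optimal on the fluid scale [2], [12]. Such results do not identify the optimal action in a given state. This is especially true when the class to be served holds only a few jobs, since these are invisible on the fluid scale.

With a single class, optimal state-dependent speeds are well understood [8], [15], and fluid approximations of the value function are analysed in [6]. With several classes, Li and Neely [11] obtain variants of the $c\mu$ rule for policies that keep the power fixed during each busy period. For networks, Khanna [10] recently obtained constant-factor guarantees for unweighted delay plus energy.

Without arrivals, and with known sizes, the problem reduces to sequencing with a concave cost of completion times [7], [13]. The ratio rule is known to fail for that problem. Bansal, Dürr, Thang and Vásquez [1] prove dominance rules for it, and show that the criterion for exchanging two adjacent jobs tends to the ratio rule as the background load grows. We know of no earlier determination of the optimal priorities for general class parameters when there are arrivals and the speed is under feedback control.

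We work directly with Bellman's equation. Our tools are discrete versions of the maximum principle, barrier functions and the method of continuity, all classical for elliptic equations [9]. The main step is a uniform bound on the second differences of the optimal cost.

### A. Contributions and Organization of the paper

Section II describes the model and the regularity condition (R). Section III contains the following results, all for the stochastic model.

- Under (R), the $c\mu$ rule is exactly optimal outside a finite set of states, for any number of classes and any load below capacity. Using the rule in every state, with suitable speeds, loses at most a constant that does not depend on the initial state (Theorem III.1).
- If mean job sizes do not increase down the priority order, the rule is optimal in every state, even without (R) (Corollary 1).
- For power laws and unlimited capacity, the optimal speed is given by an explicit formula up to $o(1)$ (Theorem III.2).
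- Condition (R) is necessary for the finite-exception property to hold for all class parameters. The exceptional set can be non-empty for every power law, so the numerical agreement observed in [4] does not hold in general (Theorem III.3).

Section IV concludes.

## II. MODEL DESCRIPTION

### A. Stochastic model

There are $N$ classes. Jobs of class $i$ arrive as a Poisson process of rate $\lambda_i\ge0$, have exponential sizes of mean $1/\mu_i$, and cost $c_i>0$ per unit of time spent in the system. Put
$$\rho_i=\lambda_i/\mu_i,\qquad \rho=\sum_i\rho_i,\qquad \Lambda=\sum_i\lambda_i,\qquad \tilde c_i=c_i\mu_i .$$
The state $x\in\mathbb N^N$ counts the jobs of each class, and $|x|=\sum_ix_i$.

In state $x$ the controller chooses rates $u_i\ge0$, with $u_i=0$ if $x_i=0$ and total speed $|u|\le C$. Class-$i$ jobs then leave at rate $\mu_iu_i$. Speed $s$ costs $P(s)$ per unit of time. We assume throughout that:

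- $\rho<C\le\infty$;
- $P:[0,\infty)\to[0,\infty)$ is convex and nondecreasing;
- $P(s)/s\to\infty$ if $C=\infty$.

The model of [4] has $P(s)=\kappa s^\gamma$ with $\kappa>0$ and $\gamma>1$, which we call a power law.

Let $T$ be the first time at which the system is empty. The optimal cost is
$$J(x)=\inf\ \mathbb E_x\int_0^T\big[c\cdot X(t)+P(|u(t)|)\big]\,dt,\tag{1}$$
where the infimum is over all non-anticipating policies. A stationary policy is called optimal if it attains $J(x)$ for every $x$.

We label the classes so that
$$\tilde c_1\ge\dots\ge\tilde c_N,\qquad\text{and}\qquad \mu_i\le\mu_j\ \text{ whenever } i<j \text{ and } \tilde c_i=\tilde c_j. \tag{2}$$
The $c\mu$ rule serves the class $\operatorname{top}(x)=\min\{i:x_i\ge1\}$. Let $\delta$ be the smallest positive value of $\tilde c_i-\tilde c_j$, with $\delta=1$ if all indices are equal.

**Remark 1.** *The fluid model of [4] has dynamics $\dot x_i=\lambda_i-\mu_iu_i$. Its speed is a deterministic function of time, so one can change the order of service and keep the speed. In (1), the order of service determines which departures are observed, and these observations drive the speed. The usual interchange argument therefore does not apply.*

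### B. The price of work

For $y>0$ and $p\ge0$, define
$$\varphi(y)=\min_{0<s\le C}\frac{y+P(s)}{s},\qquad H(p)=\max_{0\le s\le C}\,\big(ps-P(s)\big).\tag{3}$$
Thus $\varphi(y)$ is the least cost of one unit of work when time costs $y$. Let $\sigma(y)$ be the largest minimizer in the definition of $\varphi(y)$.

The function $\varphi$ is concave and increasing, and $1/\sigma(y)$ is a supergradient at $y$. Hence $\sigma$ is nondecreasing, and
$$\varphi(y)-\varphi(y')=r\,(y-y')\quad\text{for some } r \text{ between } 1/\sigma(y)\text{ and }1/\sigma(y').\tag{4}$$
For $y>0$ we have $H(p)=y$ if and only if $p=\varphi(y)$, and the two problems in (3) then have the same optimizers. Since $H$ is finite, $\varphi$ is unbounded. If $s<s'\le C$, then $s'$ beats every speed up to $s$ once $y$ is large. Thus $\sigma(y)\to C$ as $y\to\infty$.

Our regularity condition is
$$\lim_{y\to\infty}\frac{\sigma(y+1)}{\sigma(y)}=1.\tag{R}$$
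It implies $\sigma(y+d)/\sigma(y)\to1$ for every fixed $d$.

**Remark 2.** *Condition (R) holds whenever $C<\infty$. It also holds for a power law with $C=\infty$, where*
$$\sigma(y)=\Big(\frac{y}{\kappa(\gamma-1)}\Big)^{1/\gamma},\qquad \varphi(y)=\frac{\gamma\,y}{(\gamma-1)\,\sigma(y)}.\tag{5}$$
*It fails if $C=\infty$ and $P$ interpolates $s^2$ linearly between the speeds $0,1,2,4,8,\dots$*

## III. THE OPTIMAL POLICY ON A SINGLE LINK

### A. Bellman's equation

For a function $F$ of the state, write
$$D_kF(x)=\mu_k\big(F(x)-F(x-e_k)\big),\qquad AF(x)=\sum_l\lambda_l\big(F(x+e_l)-F(x)\big),$$
where $D_kF(x)$ requires $x_k\ge1$. These operators commute wherever they are defined. When class $k$ is served at speed $s$, the generator is $G_{k,s}=A-sD_k$. We shall study
$$\theta_k=D_kJ,\qquad \theta(x)=\max_{k:\,x_k\ge1}\theta_k(x),\qquad S_{jk}=D_jD_kJ,$$
where $S_{jk}$ is defined for $x\ge e_j+e_k$, together with
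$$h(x)=c\cdot x+AJ(x)=c\cdot x+\sum_l\rho_l\,\theta_l(x+e_l).\tag{6}$$
Taking a difference in (6) gives
$$D_jh(x)=\tilde c_j+A\theta_j(x)=\tilde c_j+\sum_l\rho_l\,S_{lj}(x+e_l).\tag{7}$$

We first record the quadratic cost of the $c\mu$ rule at a constant speed $s>\rho$. Let $\tilde c_{N+1}=0$, and put
$$\bar\rho_k=\sum_{l\le k}\rho_l,\qquad w_k(x)=\sum_{l\le k}\frac{x_l}{\mu_l},\qquad q_k(x)=\frac12\Big(w_k(x)^2+\sum_{l\le k}\frac{x_l}{\mu_l^2}\Big).$$
Define
$$Q_s=\sum_k\frac{\tilde c_k-\tilde c_{k+1}}{s-\bar\rho_k}\,q_k+\xi_s w_N,\qquad (s-\rho)\,\xi_s=P(s)+\sum_k\frac{\tilde c_k-\tilde c_{k+1}}{s-\bar\rho_k}\sum_{l\le k}\frac{\rho_l}{\mu_l}.$$
We have $D_iq_k=w_k\mathbf 1\{i\le k\}$ and $Aq_k=\bar\rho_kw_k+\sum_{l\le k}\rho_l/\mu_l$. Also $c\cdot x=\sum_k(\tilde c_k-\tilde c_{k+1})w_k(x)$. It follows that $D_iQ_s(x)$ is nonnegative and nonincreasing in $i$, and that
$$c\cdot x+P(s)+G_{\operatorname{top}(x),s}Q_s(x)=0\quad(x\neq0),\qquad 0\le D_jD_kQ_s\le\frac{\tilde c_1}{s-\rho}.\tag{8}$$

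The next lemma is standard dynamic programming [3]. We include a proof because the rates may be unbounded.

**Lemma III.1.** *The function $J$ is nondecreasing. It is the unique nonnegative function of at most quadratic growth that vanishes at $0$ and satisfies*
$$h(x)=H(\theta(x)),\qquad x\ne0.\tag{9}$$
*In particular $h(x)\ge c\cdot x$, and $\theta(x)=\varphi(h(x))$ for $x\neq 0$.*

*A stationary policy is optimal if and only if, in each state $x\neq0$, its speed attains $\varphi(h(x))$ in (3) and it serves only classes with $\theta_k(x)=\theta(x)$.*

*If $C=\infty$, then $J$ is the pointwise limit of the optimal costs with finite capacity $b\to\infty$.*

*Proof:* Let $F\ge0$ have at most quadratic growth, vanish at $0$, and satisfy (9) in place of $J$. For $x\ne0$, the quantity
$$\Gamma(x,u)=c\cdot x+P(|u|)+AF(x)-\sum_iu_iD_iF(x)$$
has minimum zero over $u$. By Dynkin's formula, the expected cost of any policy up to time $t\wedge T$ equals
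$$F(x)-\mathbb E F(X(t\wedge T))+\mathbb E\int_0^{t\wedge T}\Gamma .$$
A stationary policy with $\Gamma=0$ therefore costs at most $F(x)$.

For any policy of finite cost, $\mathbb E[|X(t)|;t<T]$ is integrable in $t$, so $\liminf_t t\,\mathbb E[|X(t)|;t<T]=0$. Moreover $|X(t)|$ is at most $|x|$ plus a Poisson variable of mean $\Lambda t$. Hence
$$\mathbb E[|X(t)|^2;t<T]\le\big(|x|+(\Lambda+1)t\big)\,\mathbb E[|X(t)|;t<T]+o(1).$$
So $\mathbb EF(X(t\wedge T))\to0$ along a sequence, and the policy costs exactly $F(x)+\mathbb E\int_0^T\Gamma$. This proves $F=J$ and the characterization of optimal policies.

It remains to construct a nondecreasing such $F$. If $C<\infty$, uniformize and run value iteration from zero. The iterates increase, and by (8) they stay below $Q_C$. They therefore converge to a solution. Each iterate is nondecreasing in $x$, by induction: use at $x$ the action chosen at $x+e_k$, with $u_k$ replaced by $0$ if $x_k=0$.

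If $C=\infty$, the optimal costs with capacity $b$ decrease as $b$ grows. On any bounded interval, the corresponding functions $H$ equal that of the unconstrained problem for large $b$. The limit thus solves (9). ■

If $C<\infty$ and $P$ is constant on $[0,C]$, then $Q_C$ solves (9), so $J=Q_C$.

### B. Congested states

#### 1) Optimality of the $c\mu$ rule

**Theorem III.1.** *Assume (R). There are constants $n_0$ and $K_0$, depending on the model but not on the state, with the following properties.*

1) *If $|x|\ge n_0$, $i<j$ and $x_i,x_j\ge1$, then $\theta_i(x)\ge\theta_j(x)$. The inequality is strict if $\tilde c_i>\tilde c_j$.*
2) *Some optimal stationary policy follows the $c\mu$ rule in all states with $|x|\ge n_0$. In these states, every optimal stationary policy serves only classes of largest index $\tilde c_i$ among those present.*
3) *The policy that serves $\operatorname{top}(x)$ at speed $\sigma(h(x))$ in every state $x\ne0$ costs at most $J+K_0$.*

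The theorem places no condition on the individual queue lengths. It applies, for instance, to a single high-priority job waiting together with many low-priority jobs.

The proof uses two lemmas and three propositions. Call a pair $(k,s)$ *admissible at $x$* if $x_k\ge1$ and $s\ge\sigma(c_{\min}|x|/2)$. Since $h(x)\ge c\cdot x$, the speed $\sigma(h(x))$ meets this bound. So does $\sigma(h(x-e_j))$ when $|x|\ge2$.

Choose $\beta>0$ with $\sigma(c_{\min}/2)\,\mu_{\min}(e^\beta-1)\ge\Lambda+1$, and put $B(x)=1-e^{-\beta|x|}$. Every admissible pair then satisfies
$$G_{k,s}B(x)\le e^{-\beta|x|}\big(\Lambda-s\mu_k(e^\beta-1)\big)\le-e^{-\beta|x|}.\tag{10}$$

**Lemma III.2** (Maximum principle). *Let $v:\mathbb N^N\to\mathbb R$ have at most polynomial growth, with $v(0)\le0$. Suppose that, wherever $v(x)>0$, some admissible pair satisfies $G_{k,s}v(x)\ge0$. Then $v\le0$.*

*Proof:* Fix $s_1\in(\rho,C)$ and let $W=e^{\eta w_N}$. As $\eta\downarrow0$,
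$$G_{k,s_1}W/W=\eta(\rho-s_1)+O(\eta^2),$$
uniformly in the state. Fix $\eta$ so small that $G_{k,s}W<0$ for all $k$ and all $s\ge s_1$.

Outside a finite set, all admissible speeds exceed $s_1$. On that finite set, $G_{k,s}W\le AW$. By (10), for $R$ large, the function $\Psi=W+RB$ satisfies $G_{k,s}\Psi<0$ for every admissible pair.

If $v$ is positive somewhere, then for small $\varepsilon>0$ the function $v-\varepsilon\Psi$ has a positive maximum, at a point $x$ say. There $v(x)>0$, while $G_{k,s}v(x)\le\varepsilon G_{k,s}\Psi(x)<0$ for every admissible pair. This contradicts the hypothesis. ■

**Lemma III.3** (Bounded perturbation). *Consider two systems, the second marked by hats, that differ only in their power functions. Suppose that $|H-\hat H|\le\varepsilon$ on $[0,p_0]$ and $H=\hat H$ on $[p_0,\infty)$. If $\beta$ is chosen as above for both systems, then*
$$|J-\hat J|\le\varepsilon e^{\beta n},\qquad n=H(p_0)^+/c_{\min}.$$

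*Proof:* If $\theta(x)<p_0$, then $c\cdot x\le h(x)\le H(p_0)$, so $|x|\le n$.

At $x\ne0$, let $k$ attain $\hat\theta(x)$ and let $s=\hat\sigma(\hat h(x))$. Then $\hat h(x)=s\hat\theta_k(x)-\hat P(s)$, whereas
$$h(x)\ge\hat H(\theta(x))-\varepsilon\mathbf 1\{|x|\le n\}\ge s\theta_k(x)-\hat P(s)-\varepsilon\mathbf 1\{|x|\le n\}.$$
Subtracting gives $G_{k,s}(J-\hat J)(x)\ge-\varepsilon\mathbf 1\{|x|\le n\}$. By (10), Lemma III.2 applies in the second system to $v=J-\hat J-\varepsilon e^{\beta n}B$. This bounds $J-\hat J$, and the other bound is symmetric. ■

The first proposition deals in particular with ties between indices. For related dominance rules without arrivals, see [1].

**Proposition III.1.** *If $\tilde c_i\ge\tilde c_j$ and $\mu_i\le\mu_j$, then $\theta_i(x)\ge\theta_j(x)$ whenever $x_i,x_j\ge1$.*

*Proof:* We may take $i\neq j$. Let $v=\theta_j-\theta_i$ where $x_i,x_j\ge1$, and $v=0$ elsewhere. Suppose $v(x)>0$. By (7),
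$$Av(x)\ge(D_j-D_i)h(x)=\mu_ih(x-e_i)+(\mu_j-\mu_i)h(x)-\mu_jh(x-e_j).\tag{11}$$
Let $k$ attain $\theta(x-e_j)$ and let $s=\sigma(h(x-e_j))$, so that $h(x-e_j)=s\theta_k(x-e_j)-P(s)$. At the other two states in (11), we have $h\ge s\theta_l-P(s)$ for any class $l$ present. The terms $P(s)$ cancel, since the coefficients in (11) sum to zero.

If class $k$ is present in $x-e_i$, take $l=k$. The state $x-e_k$ then contains both classes $i$ and $j$, and
$$Av(x)\ge s(D_j-D_i)\theta_k(x)=sD_kv(x).$$

Otherwise $k=i$ and $x_i=1$, and we take $l=j$. Using $D_i\theta_j=D_j\theta_i$, we get
$$Av(x)\ge s\big[\mu_i\theta_j(x-e_i)+(\mu_j-\mu_i)\theta_j(x)-\mu_j\theta_i(x-e_j)\big]=s\mu_jv(x).$$
Since $v(x-e_i)=0$, this is at least $s\mu_iv(x)=sD_iv(x)$.

In both cases $G_{k,s}v(x)\ge0$, and Lemma III.2 gives $v\le0$. ■

**Corollary 1.** *If the labelling (2) satisfies $\mu_1\le\dots\le\mu_N$, then the $c\mu$ rule is optimal in every state, whether or not (R) holds.*

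For the remaining pairs of classes, we need the speed to vary little between neighbouring states.

**Proposition III.2.** *Suppose that $|D_kh(x)|\le L$ whenever $x_k\ge1$, and let $d=L/\mu_{\min}$. Call $x\ne0$ regular if*
$$\Big|\frac{\sigma(h(x))}{\sigma(y)}-1\Big|\le\frac{\delta}{4L}\qquad\text{for all }y>0\text{ with }|y-h(x)|\le d .$$

1) *If all nonzero states are regular, then $\theta(x)=\theta_{\operatorname{top}(x)}(x)$ for all $x\ne0$.*
2) *If all but finitely many states are regular, then part 1 of Theorem III.1 holds for some $n_0$.*

*Proof:* For $x_i\ge1$ define
$$V_i(x)=\max\{\theta_j(x)-\theta_i(x):\ j\ge i,\ x_j\ge1\}\ge0,$$
and set $V_i(x)=0$ if $x_i=0$. We show by induction on $i$ that $V_i$ vanishes everywhere in case 1, and outside a finite set in case 2.

By the induction hypothesis there is a set $E$, empty in case 1 and finite in case 2, with the following property. Each nonzero $x\notin E$ is regular, and $V_1,\dots,V_{i-1}$ vanish at $x$ and at all states $x-e_k$.

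*Step 1: a drift inequality.* Let $x\notin E$ and $j$ satisfy
$$x_i,x_j\ge1,\qquad \tilde c_j<\tilde c_i,\qquad \theta_j(x)-\theta_i(x)=V_i(x).\tag{12}$$
Put $s=\sigma(h(x))$. We claim that some class $k$ present in $x$ satisfies
$$G_{k,s}V_i(x)\ge\delta/2.\tag{13}$$

Since $\theta=\varphi(h)$, regularity and (4) give $|D_lh(x)-sD_l\theta(x)|\le\delta/4$ for $l=i,j$. Also $V_i\ge\theta_j-\theta_i$ wherever both classes are present, with equality at $x$. So (7) yields
$$AV_i(x)\ge\tilde c_i-\tilde c_j+(D_j-D_i)h(x)\ge\frac\delta2+s(D_j-D_i)\theta(x).\tag{14}$$

Suppose first that $l=\operatorname{top}(x)<i$. Then $\theta=\theta_l$ at $x$, $x-e_i$ and $x-e_j$. Hence
$$(D_j-D_i)\theta(x)=D_l(\theta_j-\theta_i)(x)\ge D_lV_i(x),$$
and (13) holds with $k=l$.

Suppose next that $\operatorname{top}(x)=i$. Then $\theta=\theta_i+V_i$ at $x$ and at $x-e_j$, so
$$D_j\theta(x)=D_j\theta_i(x)+D_jV_i(x).$$
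Moreover $\theta(x)=\theta_j(x)$ and $\theta(x-e_i)\ge\theta_j(x-e_i)$, so
$$D_i\theta(x)\le D_i\theta_j(x)=D_j\theta_i(x).$$
Thus $(D_j-D_i)\theta(x)\ge D_jV_i(x)$, and (13) holds with $k=j$.

If $V_i(x)>0$, then (2) and Proposition III.1 show that a maximizing $j$ satisfies (12). In case 1, Lemma III.2 now gives $V_i=0$.

*Step 2: a barrier, in case 2.* Choose $n\ge1$ with $E\subset\{|x|<n\}$. Let $R=\max_{|x|<n}V_i(x)$ and $y_m=h(0)+dm$, so that $h(x)\le y_{|x|}$. Define
$$\psi(x)=\Big[R-\frac{\delta}{2d\mu_{\max}}\big(\varphi(y_{|x|+1})-\varphi(y_n)\big)\Big]^+.$$
This function is nonincreasing in $|x|$, so $A\psi\le0$. It is at least $R$ for $|x|<n$. It has finite support because $\varphi$ is unbounded. By (4),
$$-D_k\psi(x)\le\frac{\delta}{2\sigma(y_{|x|})}\le\frac{\delta}{2\sigma(h(x))}.$$
Hence $G_{k,s}\psi(x)\le\delta/2$ for $s=\sigma(h(x))$. By (13), Lemma III.2 applies to $V_i-\psi$. So $V_i\le\psi$, which completes the induction.

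*Step 3: strictness.* Suppose that $\theta_j(x)=\theta_i(x)$ with $\tilde c_j<\tilde c_i$ and $|x|$ large. Then $V_i$ vanishes at $x$ and at its neighbours. So (12) holds while the left side of (13) is zero, a contradiction. ■

It remains to bound $D_kh$, and by (7) it suffices to bound the second differences $S_{jk}$. The difficult case is $C=\infty$. We first treat links on which slowing down below a high speed $a$ saves no power.

For finite $a>\rho$ and $a\le b\le\infty$, let *system $(a,b)$* have capacity $b$ and power function
$$P_a(s)=P(\max\{s,a\}).$$
The ratio $(y+P(s))/s$ is convex in $1/s$. When $C=\infty$, the speed function of system $(a,b)$ is therefore
$$\sigma_{a,b}(y)=\min\{b,\max\{a,\sigma(y)\}\}.$$

**Proposition III.3.** *Assume $C=\infty$ and (R). There are constants $a_0$ and $K$ such that, for $a_0\le a\le b\le\infty$ with $a$ finite, system $(a,b)$ satisfies*
$$\theta(x)=\theta_{\operatorname{top}(x)}(x)\quad(x\ne0),\qquad |S_{jk}|\le K/a\quad\text{for all }j,k.\tag{15}$$

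*Proof:* Set
$$M_0=\frac{\tilde c_N}{2(1+\rho)},\qquad L=\frac{3\tilde c_1}2,\qquad d=\frac L{\mu_{\min}},\qquad K=\max\Big\{L,\ \frac{8\mu_{\max}Le^{3d}}{\tilde c_N}\Big\},$$
and
$$\varepsilon_a=\sup_{y>0}\frac{\sigma_{a,\infty}(y+d)}{\sigma_{a,\infty}(y)}-1 .$$
The ratio here equals $1$ unless $\sigma(y+d)>a$, and it never exceeds $\sigma(y+d)/\sigma(y)$. So (R) gives $\varepsilon_a\to0$. A finite $b$ can only reduce the ratio. Choose $a_0>\rho$ such that, for all $a\ge a_0$,
$$\varepsilon_a\le\frac\delta{4L},\qquad a\ge\frac{4\Lambda de^{2d}}{\tilde c_N},\qquad \frac Ka<M_0,\qquad\frac{\tilde c_1}{a-\rho}<M_0.\tag{16}$$

For the rest of the proof, $h$, $\theta$, $S$ and $\varphi$ refer to system $(a,b)$. In Steps 1–3 we show that *if $|S_{jk}|\le M_0$ for all $j,k$, then (15) holds*. Step 4 removes this hypothesis.

*Step 1: the priorities.* By (7),
$$\tilde c_N/2\le D_jh\le L.\tag{17}$$
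By (16), all nonzero states are regular. Proposition III.2 gives the first assertion of (15).

*Step 2: the upper bound.* Fix $j\le k$, write $S=S_{jk}$, and let $x\ge e_j+e_k$. If $\operatorname{top}(x)=j$, then $\theta=\theta_j$ at both $x$ and $x-e_k$. By (4) and (17),
$$0\le S(x)=D_k\theta(x)\le L/a .\tag{18}$$

Otherwise $l=\operatorname{top}(x)<j$, and $\theta=\theta_l$ at the four states $x$, $x-e_j$, $x-e_k$ and $x-e_j-e_k$. Use (4) to write
$$D_j\theta(x)=rD_jh(x),\qquad D_j\theta(x-e_k)=r'D_jh(x-e_k).$$
Since $h$ is increasing and $\varphi$ is concave, $r\le r'$. Since $D_kD_jh=AS$, we obtain
$$D_lS(x)=D_kD_j\theta(x)=rAS(x)-\mu_k(r'-r)D_jh(x-e_k).$$
Let $s=1/r$. Then $s\ge\sigma_{a,b}(h(x-e_j))\ge a$, so $(l,s)$ is admissible, and
$$0\le G_{l,s}S(x)\le s\mu_{\max}L\,(r'-r).\tag{19}$$

The states $x-e_l$ and $x+e_m$ all lie in the domain of $S$. We may thus apply Lemma III.2 to $S-L/a$, extended by zero outside that domain. By (18) and (19), we get $S\le L/a$.

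*Step 3: the lower bound.* We use the fact that $1/\sigma_{a,b}$ has total variation at most $1/a$. Let $f(y)=1/\sigma_{a,b}(y)$ for $y>0$, and $f(y)=1/a$ for $y\le0$. Let $\nu=-df$, a positive measure, and define
$$g(y)=\frac12\int e^{-|y-z|}f(z)\,dz,\qquad \omega(y)=-g'(y)=\frac12\int e^{-|y-z|}\,\nu(dz).$$
Then $0\le g\le1/a$ and $0\le\omega(y')\le e^{|y-y'|}\omega(y)$.

Consider a state with $l=\operatorname{top}(x)<j$, and put $y=h(x)$. The values of $h$ at the four states of Step 2 lie in $[y-2d,y]$. Hence
$$r'-r\le\nu([y-2d,y])\le2e^{2d}\omega(y).\tag{20}$$
Let $Z(x)=1/a-g(h(x))$, which takes values in $[0,1/a]$. By (17),
$$D_lZ(x)\ge\tfrac12\tilde c_Ne^{-d}\omega(y),\qquad AZ(x)\le\Lambda de^{d}\omega(y).$$
Since $s\ge a$, the second condition in (16) gives
$$G_{l,s}Z(x)\le-\tfrac14s\,\tilde c_Ne^{-d}\omega(y).$$
Together with (19), (20) and the choice of $K$, this shows that $G_{l,s}(-S-KZ)(x)\ge0$.

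Where $\operatorname{top}(x)=j$, we have $-S-KZ\le0$ by (18). Extend $-S-KZ$ by zero outside the domain of $S$. Lemma III.2 then gives $S\ge-K/a$, which proves (15) under the hypothesis.

*Step 4: continuation in $a$.* Fix a finite $b\ge a_0$. For $a\in[a_0,b]$, let $M(a)$ be the supremum of $|S_{jk}(x)|$ over all $j,k,x$ in system $(a,b)$.

The power function of system $(b,b)$ is constant on $[0,b]$, so its optimal cost is $Q_b$. By (8) and (16), $M(b)<M_0$.

The functions $H$ of systems $(a,b)$ and $(a',b)$ differ by at most $|P(a)-P(a')|$. Both equal $pb-P(b)$ for $p\ge P'(b+)$. All these systems have speed function at least $a_0$, so one value of $\beta$ serves for them all. By Lemma III.3, $M$ is finite and continuous on $[a_0,b]$.

By Steps 1–3, $M(a)\le M_0$ implies $M(a)\le K/a<M_0$. So $M$ never takes the value $M_0$, and it stays below $M_0$ on the whole interval. This proves (15) for finite $b$. The case $b=\infty$ follows from the pointwise convergence in Lemma III.1. ■

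*Proof of Theorem III.1:* Take $a=C$ if $C<\infty$, and $a=a_0$ otherwise. Let $\hat J$ be the optimal cost of system $(a,C)$. Its second differences are bounded: by (8) in the first case, where $\hat J=Q_C$, and by Proposition III.3 in the second.

The functions $H$ and $\hat H$ differ by at most $P(a)$, and they agree for $p\ge P'(a+)$. By Lemma III.3, $J-\hat J$ is bounded. Hence the second differences of $J$ are bounded, and by (7) so are the $D_kh$.

Since $h(x)\ge c\cdot x$, condition (R) makes all but finitely many states regular. Proposition III.2 gives part 1, and Lemma III.1 then gives part 2.

For part 3, let $k=\operatorname{top}(x)$ and $s=\sigma(h(x))$. The quantity
$$c\cdot x+P(s)+G_{k,s}J(x)=s\big(\theta(x)-\theta_k(x)\big)$$
vanishes outside a finite set. It is therefore at most $K_0e^{-\beta|x|}$ for some $K_0\ge0$. By (10),
$$c\cdot x+P(s)+G_{k,s}(J+K_0B)(x)\le0.$$
Dynkin's formula bounds the cost of the policy by $J+K_0B\le J+K_0$. ■

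#### 2) Optimal speed

If $C<\infty$, the ratio $(y+P(s))/s$ is strictly decreasing on $(0,C]$ once $y>CP'(C+)$. Outside a finite set, it is therefore optimal to follow the $c\mu$ rule at full speed. The proof above also shows that $J$ is within a constant of the explicit quadratic $Q_C$.

For unlimited capacity, the next theorem is a stochastic counterpart of the fluid speed formula of [4]. For $x\neq0$, define
$$\zeta_l(x)=\Big(\frac{\sum_{i\ge l}c_ix_i}{c\cdot x}\Big)^{1-1/\gamma},\qquad \Theta_k(x)=\zeta_k(x)+\sum_{l<k}\frac{\tilde c_k}{\tilde c_l}\big(\zeta_l(x)-\zeta_{l+1}(x)\big).$$
Note that $0\le\Theta_k\le1$.

**Theorem III.2.** *Let $P(s)=\kappa s^\gamma$ with $\gamma>1$, and let $C=\infty$. The optimal speed $s^*(x)$ is unique, and*
$$s^*(x)=\Big(\frac{c\cdot x}{\kappa(\gamma-1)}\Big)^{1/\gamma}+\frac1{\gamma-1}\sum_k\rho_k\,\Theta_k(x)+o(1)\tag{21}$$
*as $|x|\to\infty$, uniformly in the direction of $x$.*

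*Proof:* By Lemma III.1 and the strict convexity of $P$, the optimal speed is $s^*(x)=\sigma(h(x))$. In view of (6), we need the asymptotics of $\theta_k(x+e_k)$.

Fix $a\ge a_0$, mark the quantities of system $(a,\infty)$ by hats, and let $\eta_a=\varepsilon_a+1/a$. Constants in $O(\cdot)$ are independent of $a$ and of the state. Those in $O_a(\cdot)$ may depend on $a$.

By (7) and (15), $D_j\hat h=\tilde c_j(1+O(\eta_a))$. So every state $y\neq0$ satisfies
$$\hat h(y)=\hat h(0)+(1+O(\eta_a))\,c\cdot y.$$
The difference $\hat\varphi-\varphi$ is bounded, because the two functions agree for large arguments. By (5), $\varphi$ is a multiple of a power with exponent $1-1/\gamma\in(0,1)$. Therefore
$$\hat\theta(y)=(1+O(\eta_a))\,\varphi(c\cdot y)+O_a(1).\tag{22}$$

Let $y_k\ge1$ and $l=\operatorname{top}(y)<k$. Then $D_l\hat\theta_k(y)=D_k\hat\theta_l(y)=D_k\hat\theta(y)$. Apply (4) to $D_k\hat\theta(y)$ and to $D_l\hat\theta(y)$. The two slopes have ratio $1+O(\varepsilon_a)$, so
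$$D_l\hat\theta_k(y)=(1+O(\eta_a))\,\frac{\tilde c_k}{\tilde c_l}\,D_l\hat\theta(y),\qquad D_l\hat\theta(y)>0.\tag{23}$$

Starting from $x+e_k$, remove the jobs of classes $1,\dots,k-1$ one at a time, in that order. At the final state, $\hat\theta_k=\hat\theta$. Divide (23) by $\mu_l$ and sum along this path. The main terms telescope within each class, and the errors total $O(\eta_a)\,\hat\theta(x+e_k)$. With (22), this gives
$$\hat\theta_k(x+e_k)=\big(\Theta_k(x)+O(\eta_a)\big)\varphi(c\cdot x)+O_a(1).$$

By Lemma III.3, $\theta_k-\hat\theta_k=O_a(1)$. Let $|x|\to\infty$ and then $a\to\infty$. Writing $z=c\cdot x$, we obtain
$$h(x)=z+\Big(\sum_k\rho_k\Theta_k(x)+o(1)\Big)\varphi(z).$$
Finally, (5) gives $\sigma'(z)\varphi(z)=1/(\gamma-1)$ and $\sigma''(z)\varphi(z)^2\to0$. Taylor's formula for $\sigma$ at $z$ yields (21). ■

### C. Examples and sharpness

We now show that neither the exceptional set nor condition (R) can be dropped from Theorem III.1. We use the adjacent exchange argument of deterministic sequencing [1], [7], [13].

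Without arrivals, $h(x)=c\cdot x$, and (9) becomes
$$J(x)=\min_{i:\,x_i\ge1}\Big\{\frac{\varphi(c\cdot x)}{\mu_i}+J(x-e_i)\Big\}.\tag{24}$$

As an example, take $P(s)=s^2/4$ and $C\ge10$, so that $\varphi(y)=\sqrt y$ for $y\le25$. Let $c=(9,16)$, $\mu=(1.9,1)$ and $x=(1,1)$. Then $\tilde c_1=17.1>16=\tilde c_2$, and the two orders have the following costs.

| Class served first | Total cost |
|---|---|
| 1 (the $c\mu$ rule) | $5/1.9+4\approx6.632$ |
| 2 | $5+3/1.9\approx6.579$ |

**Theorem III.3.**

1) *Fix a power law, a capacity $C\in(0,\infty]$ and an integer $n\ge1$. There is a two-class system with positive arrival rates and $\tilde c_1>\tilde c_2$ in which every optimal stationary policy serves only class 2 in state $(1,n)$.*
2) *If (R) fails, there is a two-class system with no arrivals and $\tilde c_1>\tilde c_2$ in which every optimal stationary policy serves only class 2 in infinitely many states $(1,n)$.*

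*Proof:* Start without arrivals. Let $x=(1,n)$ and $z=c_1+nc_2$, and put
$$r_i=\frac{\varphi(z)-\varphi(z-c_i)}{c_i},\qquad i=1,2.$$
If $\theta_1(x)\ge\theta_2(x)$, then (24) gives
$$\frac{\varphi(z)}{\mu_1}+\frac{\varphi(z-c_1)}{\mu_2}=J(x)-J(0,n-1)\le\frac{\varphi(z)}{\mu_2}+\frac{\varphi(z-c_2)}{\mu_1}.$$
This rearranges to $\tilde c_2r_2\le\tilde c_1r_1$. Hence
$$\tilde c_1/\tilde c_2<r_2/r_1\quad\Longrightarrow\quad\theta_2(x)>\theta_1(x).\tag{25}$$

For part 1, choose $c_1<c_2$ so small that $\sigma(z)<C$. Then $\varphi$ is strictly concave on $(0,z]$, so $r_2>r_1$. Choose the $\mu_i$ with $1<\tilde c_1/\tilde c_2<r_2/r_1$.

Now add arrivals, with rates tending to zero. For a fixed $s\in(0,C)$, the bound $J\le Q_s$ keeps the optimal costs pointwise bounded. Every pointwise limit solves (9) without arrivals, and so equals the solution of (24). The strict inequality $\theta_2(x)>\theta_1(x)$ therefore persists for small positive arrival rates.

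For part 2, there are $\eta>0$ and $y_m\to\infty$ with $\sigma(y_m+1)\ge(1+\eta)\sigma(y_m)$. Consider the set of $t\in[1/16,1/8]$ for which the fractional part of $ty_m$ lies in $[1/4,3/4]$. Its measure tends to $1/32$, so some $t$ belongs to infinitely many of these sets. Take $c_2=1/t$ and $c_1=c_2/8$.

For each of these $m$, let $n=\lceil y_m/c_2\rceil$. Then
$$z-c_2+c_2/8\le y_m,\qquad y_m+1\le z-c_1 .$$
The derivative of $\varphi$ equals $1/\sigma$ almost everywhere. It is at least $r_1$ on $[z-c_2,z-c_1]$, and at least $(1+\eta)r_1$ on $[z-c_2,y_m]$. Hence $r_2\ge(1+\eta/8)r_1$. Choose the $\mu_i$ with $1<\tilde c_1/\tilde c_2<1+\eta/8$. Then (25) applies for infinitely many $n$. ■

The tie-breaking rule in (2) also matters. Take a power law, $C=\infty$, no arrivals, and two classes with equal indices and different mean sizes. Implication (25) does not depend on the labelling. It shows that serving a single small job first is strictly suboptimal, however many large jobs are waiting.

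## IV. CONCLUSION

For the problem of emptying a single Markovian link, the fluid $c\mu$ rule of [4] is exactly optimal for the stochastic system outside a finite set of states, provided the power function satisfies (R). This condition covers all finite capacities and all power laws, and it is necessary for the conclusion to hold for all class parameters. We also determined the optimal speed in congested states, exactly for finite capacity and up to a vanishing error for power laws with unlimited capacity.

We have not estimated the threshold $n_0$; by Theorem III.3, it cannot be bounded independently of the class parameters. Sharp bounds on $n_0$, the long-run average cost criterion, and networks with several links are left for future work.
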